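\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{algorithmic}
\usepackage{algorithm}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{\bf Memory Limits of Distributed Time Synchronization in Networks with Unknown Delays and Communication Dropouts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper the tradeoff between memory and accuracy is studied for clock drift synchronization by broadcast gossip. Nodes broadcast at Poisson times of unit rate and keep $S$ bits between messages. Each link has a constant delay, known only to lie in an interval of length $B\le1$, and drops messages independently with a fixed probability in $(0,1)$. The measurement noise is Gaussian with variance $\sigma^2\le1$, and the delay jitter has no larger variance. It is proved that, on every network with mean in-degree $d\ge1$, the worst-case mean square drift disagreement of every algorithm at time $T$ is at least of order
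\[
T^{-3}\left[\min(S,d)/\sigma^2+d/(\sigma^2+B^2)\right]^{-1},
\]
even if the nodes pool their memories. Two algorithms are proposed, the better of which attains this order on complete networks and on single-hop beacon networks, provided that $T$ is known and that $S$ and $T$ exceed a logarithmic threshold. On these networks, when $B/\sigma$ is large, a constant number of bits per link is therefore necessary for the optimal order of accuracy and, up to a logarithmic term per node, sufficient. The cost is caused by the dropouts: without them, logarithmic memory gives the optimal order. The necessity of linear memory is also proved for every noise law with finite Fisher information, bounded or not.
\end{abstract}

\section{Introduction}

A common time scale is a basic service in sensor networks, and it often has to be provided by devices with little storage. Dense networks can in principle be synchronized very accurately, because each node can average the noise of many links. The error variance of the best linear estimator is an effective resistance, which is of order $1/n$ in a complete network of $n$ nodes \cite{fkk,bh}. Consensus-based protocols such as \cite{sf,tian} use all the links, at the price of a record for every neighbor. Controller-based protocols have been designed to avoid such records \cite{ycs}. It is natural to ask how much of this storage is really needed.

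Stankovi\'c, Stankovi\'c and Johansson \cite{ssj} treat broadcast gossip with measurement noise, communication dropouts, and delays having an unknown constant part on each link. Their drift recursions remove the constant part by subtracting an earlier time stamp of the same link. For the two variants that store finitely many stamps per neighbor, they prove that the disagreement decays with exponents below $1$. For a third variant, which stores a growing list of stamps per neighbor, they reach every exponent below $3/2$, and they point to its memory as a practical obstacle. The exponent $3/2$ is the classical one for the slope of a regression line. The remaining question is thus how many links can be exploited at this rate with a given memory.

In this paper we answer this question in their model, with equal tick rates and equal link reliabilities. We first prove a \emph{lower bound for all algorithms and all networks} (Theorem~\ref{th1}). Under Gaussian noise, a fixed positive dropout probability and a sufficiently wide range of delays, $S$ bits per node are worth at most $O(S)$ links per node, however many links there are. No linearity is assumed, and the bound also holds for a central processor that owns all the memory.

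We then propose two \emph{drift correction algorithms} that store no time stamp for any individual link. Each uses two running sums. The first one makes the delays cancel in these sums with a constant number of bits per neighbor. If the horizon is known, and both horizon and memory exceed a logarithmic threshold, the better of the two matches the lower bound on complete networks and on beacon networks of every degree (Corollary~\ref{cor1}). The constant factor between the bounds depends only on the dropout probability.

Finally, we show that on the same networks logarithmic memory gives the optimal order when \emph{no message is lost} (Theorem~\ref{th3}). We also extend the necessity of linear memory to noise with finite Fisher information, which includes bounded laws of the kind assumed in \cite{ssj} (Theorem~\ref{th4}).

Known limits of synchronization concern other matters, such as the identifiability of offsets \cite{fgk} or the number of states needed to synchronize round counters \cite{cbp}. We are not aware of an earlier lower bound relating the number of usable links to the memory. Our proof belongs to the theory of estimation with limited memory, surveyed in \cite{bos}. Bounds on Fisher information that are linear in the number of bits appear in \cite{bho,hlps}, and the Fisher information of a memory state is combined with the van Trees inequality in \cite{wwd}. The closest result is \cite[Lemma~B.6]{ent}. It concerns independent samples from a distribution perturbed by $d$ hidden signs, and shows that an $S$-bit state retains information $O(S)$ about the amplitude per block of $d$ samples. Lemma~\ref{lm2} below has the same form, and likewise replaces the score of each block by a smaller variable with the same conditional mean. Our setting needs a different mechanism. A tick produces many readings at once, the algorithm may consult the whole past schedule, and the bound is false when there are no dropouts.

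\section{Synchronization Algorithms}

\subsection{Time and Network Models}

The network is a directed graph $\mathcal G=(\mathcal N,\mathcal E)$ without loops, with $n\ge2$ nodes, out-neighborhoods $\mathcal N_j^+$ and mean in-degree $d=|\mathcal E|/n$. The nodes broadcast at the ticks of independent Poisson processes of rate one; this fixes the unit of time. Let $t_1<t_2<\cdots$ be all the ticks, and let $j_k$ be the sender at $t_k$. The sender $j=j_k$ and a receiver $i\in\mathcal N_j^+$ read the local times
\begin{equation}\label{read}
y_{kj}=\alpha_jt_k+\beta_j+\xi_{kj},\qquad
y_{ki}=\alpha_i(t_k+\bar\delta^{j,i}+\eta_{ki})+\beta_i+\xi_{ki}.
\end{equation}
Here $\alpha_i$ is the drift, $\beta_i$ the offset, $\xi_{ki}$ the measurement noise, $\bar\delta^{j,i}$ the constant delay and $\eta_{ki}$ the jitter. The message and the reading $y_{ki}$ are available to node $i$ only if $r_{ki}=1$, where $r_{ki}\in\{0,1\}$ has mean $p$. The \emph{dropout probability} is $q=1-p$. As in the global model of \cite{ssj}, the updates caused by one tick precede those caused by the next, so that the delays enter only through (\ref{read}).

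In an \emph{$S$-bit algorithm}, $S\ge1$, each node keeps $S$ bits between events and reads its clock only when it sends or receives. A message consists of the sender's identity and any function of its reading and its memory. The update rules are arbitrary measurable, possibly randomized, maps. They may depend on the integer horizon $T\ge1$ and on all the data of the model except $\alpha$, $\beta$ and $\bar\delta$. The memory of node $i$ at time $T$ determines its correction parameter $\hat a_i\in[\frac12,2]$; this range excludes the useless solution $\hat a_i=0$. The \emph{corrected drifts} are $\hat g_i=\hat a_i\alpha_i$, and their \emph{disagreement} is
\[
D=\frac1n\sum_{i=1}^n\Big(\hat g_i-\frac1n\sum_{j=1}^n\hat g_j\Big)^2 .
\]

For $1\le N\le n$, the \emph{beacon network} $\mathcal G_{n,N}$ has exactly the arcs $(j,i)$ with $j\le N$ and $i\ne j$. The complete network is $\mathcal G_{n,n}$.

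\subsection{Drift Correction Algorithms}

The algorithms operate on $\mathcal G_{n,N}$. Put $L=\lfloor pT/40\rfloor$ and $W=\lfloor S/6\rfloor$. In a \emph{run}, node $i$ listens to a set $\mathcal B$ of $m$ senders, gives each message a sign $\varepsilon_k\in\{-1,0,1\}$, and accumulates
\begin{equation}\label{sums}
P=\sum_k\varepsilon_k\tilde y_k,\qquad Q=\sum_k\varepsilon_ky_{ki},
\end{equation}
where $\tilde y_k$ is the transmitted time stamp. The result of the run is $P/Q$, or $1$ if $Q=0$. We use two rules for the signs.

In a \emph{plain run}, the first $mL$ messages get the sign $-1$, the next $mL$ get the sign $+1$, and the run stops.

In a \emph{balanced run}, which requires $m\le W$, every sender contributes exactly $L$ messages of each sign. Offsets and constant delays then cancel in (\ref{sums}). A full counter for each sender would be too expensive, so Algorithm~\ref{alg1} keeps the counts close to a common value $R$ by ignoring senders that are ahead. It stores only $R$ and the deficits $x_j$. Since $\sum_jx_j\le W+m$, the deficits fit into $W+2m\le3W$ bits when written in unary with separators.

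\begin{algorithm}
\caption{Balanced run at node $i$}\label{alg1}
\begin{algorithmic}
\STATE Set $P=Q=R=0$ and $x_j=0$ for $j\in\mathcal B$
\REPEAT
\WHILE{$\sum_jx_j\le W$}
\STATE Increase $R$ and every $x_j$ by one
\ENDWHILE
\STATE Wait for a message $k$ from some $j\in\mathcal B$ with $x_j>0$
\STATE Decrease $x_j$ by one
\STATE Set $\varepsilon_k=-1$ if $R-x_j\le L$, $\varepsilon_k=1$ if $L<R-x_j\le2L$, and $\varepsilon_k=0$ otherwise
\STATE Add $\varepsilon_k\tilde y_k$ to $P$ and $\varepsilon_ky_{ki}$ to $Q$
\UNTIL{$R-x_j\ge2L$ for all $j\in\mathcal B$}
\end{algorithmic}
\end{algorithm}

Node $j$ transmits the stamp $\tilde y_k=a_j^0y_{kj}+b_j^0$. Initially $a_j^0=\hat a_j=1$ and $b_j^0=0$. There are two phases, which use separate registers.

\emph{Phase 1.} From time $0$, each node $j\ne1$ makes a plain run with $\mathcal B=\{1\}$. When the run stops, at tick $k^*$ say, $a_j^0$ becomes the projection of the result onto $[0.8,1.25]$, and $b_j^0=y_{k^*1}-a_j^0y_{k^*j}$.

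\emph{Phase 2.} At its own $\lceil T/2\rceil$-th tick, each node $i$ starts a run with $\mathcal B_i=\{2,\ldots,M\}\setminus\{i\}$. When the run stops, $\hat a_i$ becomes the projection of the result onto $[\frac12,2]$. There are two variants:
\begin{itemize}
\item[a)] a balanced run with $M=\min(N,W)$ (\emph{AlgSum.a});
\item[b)] a plain run with $M=N$ (\emph{AlgSum.b}).
\end{itemize}
If $N\le2$, Phase 2 is omitted and $\hat a_i=a_i^0$.

Let $\Lambda=\log_2(nT/\sigma)$, where $\sigma$ is the noise level defined in (A2) below. Readings are clipped to $[-2^{8\Lambda},2^{8\Lambda}]$. Readings, stamps and correction parameters are rounded to multiples of $2^{-8\Lambda}$ within their ranges. Apart from $R$ and the deficits, a node then uses $O(\Lambda)$ bits.

\begin{remark}
The sums (\ref{sums}) of a balanced run are sums of time increments of the type used in \cite{ssj}, but no individual increment is ever formed. The acceptance rule resembles the adaptive threshold rule for load balancing in \cite{bkss}.
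\end{remark}

\subsection{Global Model}

The lower bounds are proved for a larger class. A \emph{pooled $S$-bit algorithm} has a single state $X(t)$, with at most $2^{nS}$ values and a fixed initial value. The state changes only at the ticks, according to
\begin{equation}\label{pool}
X(t_k)=\Phi\big(X(t_k-),\,(t_l,j_l)_{l\le k},\,y_{kj_k},\,(r_{ki},r_{ki}y_{ki})_{i\in\mathcal N^+_{j_k}},\,\omega_k\big),
\end{equation}
where $\Phi$ is measurable and the $\omega_k$ are i.i.d.\ random seeds, independent of everything else. The outputs $\hat a_i\in[\frac12,2]$ are functions of $X(T)$ and of the ticks up to time $T$. Communication and the exact history of the ticks are thus free. Concatenating the local memories shows that every $S$-bit algorithm is a pooled $S$-bit algorithm.

\section{Accuracy Analysis}

\subsection{Preliminaries}

We use the following assumptions.

(A1) The unknown parameters satisfy $\alpha_i\in[0.9,1.1]$, $|\beta_i|\le1$ and $\bar\delta^{j,i}\in[\delta_0,\delta_0+B]$, where $\delta_0\in[0,1]$ and $B\in(0,1]$ are known.

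(A2) The families $\{\xi_{ki}\}$, $\{\eta_{ki}\}$ and $\{r_{ki}\}$ are each i.i.d., and are independent of one another and of the ticks. The variables $\xi_{ki}$ and $\eta_{ki}$ have zero mean and variance at most $\sigma^2$, where $0<\sigma\le1$.

(A3) The $\xi_{ki}$ are Gaussian with variance $\sigma^2$.

Suprema are taken over the parameters allowed by (A1). We write $D^*(S)$ for the infimum of $\sup E\{D\}$ over $S$-bit algorithms. The letters $c$ and $C$ denote positive constants that may change from line to line. All proofs are in the Appendix.

Call a variable $Z$ \emph{$v$-subgaussian} if $Ee^{\lambda(Z-EZ)}\le e^{v\lambda^2/2}$ for all real $\lambda$. Mutual information is measured in nats. The first lemma is standard; compare \cite{bho}.

\begin{lemma}\label{lm1}
Let $X$ take finitely many values. Suppose that, given a $\sigma$-field $\mathcal A$, the coordinates of the vector $Z$ are independent and $v$-subgaussian. Then
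\begin{align}
E\big\|E[Z|\mathcal A,X]-E[Z|\mathcal A]\big\|^2&\le2v\,I(X;Z|\mathcal A),\label{mean}\\
E\sum_i\big({\rm var}(Z_i|\mathcal A,X)-2v\big)^+&\le4v\,I(X;Z|\mathcal A).\label{var}
\end{align}
\end{lemma}

The next lemma is the main step. Fix $\alpha$, take $\beta=0$, and put
\begin{equation}\label{theta}
\bar\delta^{j,i}=\delta_0+\theta_{ji}/\alpha_i,
\end{equation}
where the $\theta_{ji}$ are i.i.d.\ and independent of the ticks, noises, dropouts and seeds. Let $\theta_0$ and $\xi$ be independent copies of $\theta_{ji}$ and $\xi_{ki}$. For a function $\psi$, define the vector $U(\psi)$ by
\[
U_i(\psi)=\sum_{k:\ t_k\le T,\ i\in\mathcal N_{j_k}^+}(t_k+\delta_0)\,r_{ki}\,\psi(\xi_{ki}).
\]
Let $\mathcal H$ be generated by $\theta=(\theta_{ji})$, the ticks up to time $T$, and $X(T)$.

\begin{lemma}\label{lm2}
Let (A2) hold and $0<p<1$. Suppose that $\psi(\xi)$ has zero mean and is $v$-subgaussian, both unconditionally and given $\theta_0+\xi$. Put $\kappa=E\{(E[\psi(\xi)|\theta_0+\xi])^2\}$. Then every pooled $S$-bit algorithm satisfies
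\[
E\big\|E[U(\psi)|\mathcal H]\big\|^2\le600\,q^{-2}\,nT^3\,(vS+\kappa d).
\]
\end{lemma}

\begin{remark}
When $\psi$ is the score of the noise, the left side is essentially the Fisher information about the drifts left in the memory. Applying (\ref{mean}) directly, to each unit of time, gives no gain over the bound $O(nT^3vd)$, which holds with unlimited memory. The proof uses the fact that the reading of a lost message can be shifted at will. This allows $r_{ki}\psi(\xi_{ki})$ to be replaced by $(r_{ki}-p)\psi(\xi_{ki})/q$. To be correlated with this product, the state has to know something about the delay of the link beforehand, or remember something about the dropout afterwards. Both cost memory for each link. The device of shifting lost samples is borrowed from the analysis of photon loss in quantum metrology \cite{emd}.
\end{remark}

\subsection{Lower Bound}

\begin{theorem}\label{th1}
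Let (A1)--(A3) hold and $0<p<1$. For every graph and every pooled $S$-bit algorithm,
\begin{equation}\label{lower}
\sup E\{D\}\ \ge\ \frac{c\,q^2}{T^3}\left[\frac{1+\min(S,d)}{\sigma^2}+\frac{d}{\sigma^2+B^2}\right]^{-1},
\end{equation}
where $c$ is an absolute constant.
\end{theorem}

\begin{remark}\label{crb}
The proof also gives the classical bound $\sup E\{D\}\ge c\sigma^2/((1+d)T^3)$, for every $S$ and every $p\le1$. For $S\le d$ and $B\ge\sigma\sqrt d$, the bound (\ref{lower}) is larger by a factor of order $q^2d/S$. This factor does not decrease with $T$. In particular, the loss is not a transient that disappears once the delays have been observed for long enough.
\end{remark}

\subsection{Accuracy of the Drift Correction Algorithms}

For a completed run put $\Delta=\sum_k\varepsilon_kt_k$. The following lemma shows that balancing slows a run down by at most a constant factor.

\begin{lemma}\label{lm3}
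Let (A2) hold and $L\ge1$. With probability at least $1-CnT(e^{-cL}+e^{-W/2})$, a plain or balanced run with $m$ senders stops within time $0.3\,T$ of its start and has $\Delta\ge mL^2/2$. The constants are absolute.
\end{lemma}

\begin{theorem}\label{th2}
Let (A1) and (A2) hold, $0<p\le1$ and $\mathcal G=\mathcal G_{n,N}$. There is a constant $C_p$, depending only on $p$, such that for $S,T\ge C_p\Lambda$ both algorithms use at most $S$ bits per node, and
\begin{align*}
\sup E\{D\}&\le\frac{C_p\,\sigma^2}{\min(S,N)\,T^3}&&\text{for \emph{AlgSum.a}},\\
\sup E\{D\}&\le\frac{C_p\,(\sigma^2+B^2)}{N\,T^3}&&\text{for \emph{AlgSum.b}}.
\end{align*}
\end{theorem}

Since $d\le N$ in $\mathcal G_{n,N}$, choosing the better variant and applying Theorem~\ref{th1} gives the complete tradeoff.

\begin{corollary}\label{cor1}
Let (A1)--(A3) hold, $0<p<1$, $\mathcal G=\mathcal G_{n,N}$ and $S,T\ge C_p\Lambda$. Then, up to factors depending only on $p$,
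\[
D^*(S)\ \asymp\ \frac1{T^3}\left[\frac{\min(S,N)}{\sigma^2}+\frac N{\sigma^2+B^2}\right]^{-1}.
\]
\end{corollary}

\begin{remark}
A node can cancel the delays of about $S$ links exactly, or it can use all its links and treat their delays as noise. By Corollary~\ref{cor1}, nothing else, such as hashing the delays or storing them at other nodes, improves on the better of these two choices by more than a constant factor. Note also that the exponent $3/2$, approached in \cite{ssj} with a growing list of stamps, requires only $O(\Lambda)$ bits at a known horizon. Memory beyond this affects the dependence on $N$, and not the exponent.
\end{remark}

\subsection{Special Cases}

Without dropouts, a sender knows how many of its messages each receiver has heard. It can therefore do the counting for all of them.

\begin{theorem}\label{th3}
Let (A1) and (A2) hold, $p=1$ and $\mathcal G=\mathcal G_{n,N}$. There is an absolute constant $C$ such that $D^*(S)\le C\sigma^2/(NT^3)$ whenever $S,T\ge C\Lambda$.
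\end{theorem}

For example, take the complete network with Gaussian noise, $B\ge\sigma\sqrt n$, and $T\ge n$, with $T$ and $1/\sigma$ polynomial in $n$. The memory per node needed for disagreement $O(\sigma^2/(nT^3))$ is $O(\log n)$ bits if $q=0$, and $\Theta(n)$ bits for every fixed $q\in(0,1)$.

The simulations in \cite{ssj} use Gaussian noise, while the analysis there assumes bounded noise. Theorems~\ref{th2} and~\ref{th3} cover both. To extend the lower bound, let $\xi_{ki}/\sigma$ have an absolutely continuous density $f$, and put
\[
I_f(\lambda)=\int_{\{f>0,\ |f'/f|>\lambda\}}\frac{f'(x)^2}{f(x)}\,dx .
\]
The Fisher information is $I_f(0)$. It is finite, for instance, for the bounded law $f(x)=\cos^2(\pi x/2)$, $|x|\le1$.

\begin{theorem}\label{th4}
Let (A1) and (A2) hold, $0<p<1$ and $I_f(0)<\infty$. For every graph, every pooled $S$-bit algorithm and every $\lambda\ge1$,
\begin{equation}\label{lower2}
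\sup E\{D\}\ \ge\ \frac{c_f\,q^2\sigma^2}{T^3}\left[\lambda^2S+d\,I_f(\lambda)+d\,\sigma^2/B^2\right]^{-1},
\end{equation}
where $c_f>0$ depends only on $f$. Consequently, for every $K>0$ there is $\gamma=\gamma(K,f,p)>0$ such that, if $\sigma\le\gamma B$, then $\sup E\{D\}\le K\sigma^2/(dT^3)$ implies $S\ge\gamma d$.
\end{theorem}

\section{Conclusion}

A lower bound on the drift disagreement of algorithms with bounded memory has been proved for arbitrary networks with unknown link delays and independent dropouts. For Gaussian noise, a fixed dropout probability and a known horizon, it has been matched on complete and beacon networks above a logarithmic threshold on memory and time. There, if the range of the delays is sufficiently wide compared with the noise, each link that is put to use costs a constant number of bits, and this cost vanishes when the links are reliable. We do not claim that the factor $q^2$ is sharp as $q\to0$, or that the bound is tight on multi-hop networks. Offset correction has not been considered.

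\appendix

\section{Proof of Lemma~\ref{lm1}}

Let $\mu$ be the law of $Z$ given $\mathcal A$, and $\nu$ its law given $(\mathcal A,X)$. Center $Z$ under $\mu$. We have $E\,{\rm KL}(\nu\|\mu)=I(X;Z|\mathcal A)$, and we use the Donsker--Varadhan inequality $E_\nu g\le{\rm KL}(\nu\|\mu)+\ln E_\mu e^g$.

With $u=E_\nu Z$ and $g=\langle u,Z\rangle/v$, it gives $\|u\|^2\le2v\,{\rm KL}(\nu\|\mu)$. Averaging proves (\ref{mean}).

For an independent standard Gaussian variable $\Gamma$,
\[
E_\mu e^{Z_i^2/(4v)}=E\,E_\mu e^{\Gamma Z_i/\sqrt{2v}}\le Ee^{\Gamma^2/4}=\sqrt2 .
\]
Take $g=\sum_{i\in A}Z_i^2/(4v)$ with $A=\{i:E_\nu Z_i^2>2v\}$. Then $\sum_{i\in A}(E_\nu Z_i^2-2v\ln2)\le4v\,{\rm KL}(\nu\|\mu)$, which implies (\ref{var}).

\section{Proof of Lemma~\ref{lm2}}

Put $H=nS\ln2$, which bounds the entropy of any state. Put also $h_k=t_k+\delta_0\le2T$ and $K=2eT$. Let $\psi_k$ be the vector with entries $\psi(\xi_{ki})$ for $i\in\mathcal N_{j_k}^+$ and zeros elsewhere, and let $r_k=(r_{ki})_i$. Products of vectors are taken coordinatewise.

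The \emph{mark} of a tick consists of its noises, jitters, dropout indicators and seed. Let $\mathcal T_t$ be generated by the times and senders of the ticks up to $t$. Let $\mathcal F_t$ be generated by $\mathcal T_t$, the marks of these ticks, and $\theta$. We use the Mecke formula \cite[Theorem~4.1]{lp}: for a Poisson process $\Pi$ with intensity measure $\mu$,
\[
E\sum_{x\in\Pi}g(x,\Pi)=\int Eg(x,\Pi\cup\{x\})\,\mu(dx).
\]

\emph{Step 1: reduction to a unit interval.} For $s=0,\ldots,T-1$ put
\[
U^s=\sum_{s<t_k\le s+1}h_kr_k\psi_k,\qquad
\mathcal H_s=\mathcal F_s\vee\mathcal T_{s+1}\vee\sigma(X(s+1)),\qquad V^s=E[U^s|\mathcal H_s].
\]
If $\varphi$ is bounded and $\mathcal H$-measurable, then by (\ref{pool}) the variable $E[\varphi|\mathcal F_{s+1}]$ depends only on $\theta$, $\mathcal T_{s+1}$ and $X(s+1)$. Hence $E[U^s|\mathcal H]=E[V^s|\mathcal H]$. Moreover, $V^s$ is $\mathcal F_{s+1}$-measurable and $E[V^s|\mathcal F_s]=0$. The $V^s$ are therefore orthogonal, and
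\begin{equation}\label{slots}
E\big\|E[U(\psi)|\mathcal H]\big\|^2\le\sum_sE\|V^s\|^2 .
\end{equation}
Fix $s$. From now on $k$ ranges over the ticks in $(s,s+1]$, and $Z\simeq Z'$ means $E[Z|\mathcal H_s]=E[Z'|\mathcal H_s]$. We shall show that $U^s\simeq Z_1+Z_2+Z_3$, where each term has a small second moment.

\emph{Step 2: keeping one tick per sender.} Let $\mathcal L$ be the set of ticks that are the last tick of their sender in $(s,s+1]$. Put $w_k=e^{s+1-t_k}$ for $k\in\mathcal L$, and $w_k=0$ otherwise. Let $A_j(u)=e^{u-t_k}h_kr_k\psi_k$, where $k$ is the last tick of $j$ in $(s,u)$, and let $A_j(u)=0$ if there is no such tick. If $\Pi_j$ counts the ticks of $j$, then
\begin{equation}\label{split}
U^s=\sum_j\int_{(s,s+1]}A_j(u)\,(d\Pi_j(u)-du)+\sum_{k\in\mathcal L}w_kh_kr_k\psi_k .
\end{equation}
Indeed, if the sender of tick $k$ ticks next at $u'\le s+1$, the coefficient of $h_kr_k\psi_k$ in the integral is $e^{u'-t_k}-(e^{u'-t_k}-1)=1$. If $k\in\mathcal L$, the coefficient is $1-w_k$.

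Put $\bar A_j(u)=E[A_j(u)|\mathcal F_s,\mathcal T_{u-},X(u-)]$. Since the state is discrete, Bayes' formula gives a predictable version of this process. Let $\varphi$ be bounded and $\mathcal H_s$-measurable, and let $\varphi^{u,j}$ be its value after a tick of $j$ with a fresh mark is inserted at time $u$. The insertion changes neither $A_j(u)$ nor $\bar A_j(u)$, so the Mecke formula gives
\[
E\Big\{\varphi\int(A_j-\bar A_j)(d\Pi_j-du)\Big\}=\int_s^{s+1}E\big\{(\varphi^{u,j}-\varphi)(A_j(u)-\bar A_j(u))\big\}\,du .
\]
The right side is zero, because $E[\varphi^{u,j}-\varphi|\mathcal F_{u-}]$ depends only on $\mathcal F_s$, $\mathcal T_{u-}$ and $X(u-)$. The first sum in (\ref{split}) is thus equivalent to
\[
Z_1=\sum_j\int_{(s,s+1]}\bar A_j(u)\,(d\Pi_j(u)-du).
\]
Given $\mathcal F_s\vee\mathcal T_{u-}$, the coordinates of all the vectors $A_j(u)$ are independent, centered and $K^2v$-subgaussian. The isometry for compensated Poisson integrals and (\ref{mean}) give
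\begin{equation}\label{z1}
E\|Z_1\|^2=\int_s^{s+1}\sum_jE\|\bar A_j(u)\|^2du\le2K^2vH .
\end{equation}

\emph{Step 3: using the dropouts.} Put $c_k=w_kh_k\in[0,K]$. When $r_{ki}=0$, the state does not depend on $\xi_{ki}$. Hence $c_k(1-r_k)\psi_k\simeq0$. Since $r-(p/q)(1-r)=(r-p)/q$,
\begin{equation}\label{loss}
\sum_{k\in\mathcal L}c_kr_k\psi_k\simeq\frac1q\sum_{k\in\mathcal L}c_k(r_k-p)\psi_k .
\end{equation}

In the rest of the proof, expectations and mutual informations are computed for a fixed realization of $\mathcal T_{s+1}$. The bounds (\ref{info}), (\ref{z2}) and (\ref{z3}) include a final average over the ticks.

Let $F(u)$ be the set of nodes that tick in $(u,s+1]$. Write $\theta_j=(\theta_{ji})_{i\in\mathcal N_j^+}$ and $\theta_F=(\theta_j)_{j\in F}$. For $k\in\mathcal L$ define
\[
Y_k=(\theta_{j_ki}+\xi_{ki})_{i\in\mathcal N_{j_k}^+},\qquad
\mathcal K_k=\sigma\big(Y_k,\theta_{F(t_k)},X(t_k-)\big),\qquad
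\mathcal P_k=\mathcal F_{t_k-}\vee\sigma(Y_k),
\]
and $I_k=I(X(t_k-);\psi_k\,|\,Y_k,\theta_{F(t_k)})$. Note that $\mathcal K_k\subset\mathcal P_k$ and that $\psi_k$ is $\mathcal P_k$-measurable.

The pair $(\psi_k,Y_k)$ is a function of $\theta_{j_k}$ and of fresh noise, so $I_k\le I(X(t_k-);\theta_{j_k}|\theta_{F(t_k)})$. A tick belongs to $\mathcal L$ exactly when $j_k\notin F(t_k)$. Inserting a tick at $u$ changes neither $F(u)$ nor the joint law of $X(u-)$ and $\theta$. The Mecke formula therefore gives
\begin{equation}\label{info}
E\sum_{k\in\mathcal L}I_k\le\int_s^{s+1}E\sum_{j\notin F(u)}I\big(X(u-);\theta_j\,\big|\,\theta_{F(u)}\big)\,du\le H .
\end{equation}
The last inequality holds because the $\theta_j$ are independent, so that for each fixed set $F$,
\[
\sum_{j\notin F}I(X;\theta_j|\theta_F)\le I(X;\theta_{F^c}|\theta_F)\le H .
\]

For $k\in\mathcal L$, given $(Y_k,\theta_{F(t_k)})$, the coordinates of $\psi_k$ are independent. For $i\in\mathcal N_{j_k}^+$, the $i$-th coordinate has the law of $\psi(\xi)$ given $\theta_0+\xi=Y_{ki}$. Thus Lemma~\ref{lm1} applies to $\psi_k$ and $X(t_k-)$. In (\ref{loss}) we now write $\psi_k=\bar\psi_k+z_k$, where $\bar\psi_k=E[\psi_k|\mathcal K_k]$.

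\emph{Step 4: the terms with $\bar\psi_k$.} Let $Z_2=q^{-1}\sum_{k\in\mathcal L}c_k(r_k-p)\bar\psi_k$. The vector $r_k$ is independent of $\mathcal P_k$, which determines $\bar\psi_k$ and all the earlier terms. The terms are therefore orthogonal. By (\ref{mean}) and the Pythagorean identity, $E\|\bar\psi_k\|^2\le\kappa|\mathcal N_{j_k}^+|+2vI_k$. The ticks in $\mathcal L$ have distinct senders, so (\ref{info}) gives
\begin{equation}\label{z2}
E\|Z_2\|^2\le\frac pq\,K^2\big(\kappa|\mathcal E|+2vH\big).
\end{equation}

\emph{Step 5: the terms with $z_k$.} Put $\rho_k=E[r_k-p\,|\,\mathcal P_k,X(s+1)]$. Since $z_k$ is $\mathcal P_k$-measurable and $\mathcal H_s\subset\mathcal P_k\vee\sigma(X(s+1))$ for fixed ticks,
\[
\frac1q\sum_{k\in\mathcal L}c_k(r_k-p)z_k\ \simeq\ Z_3=\frac1q\sum_{k\in\mathcal L}c_k\rho_kz_k .
\]
We claim that the terms of $Z_3$ are martingale differences in reversed time. Let $\Omega_k$ consist of the mark of tick $k$ without the receivers' measurement noises, together with the marks of all ticks in $(t_k,s+1]$. It is independent of $\mathcal P_k$. Put $\mathcal M_k=\mathcal K_k\vee\sigma(\Omega_k)$.

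By (\ref{read}) and (\ref{theta}), the update at tick $k$ involves $\theta$ and the receivers' noises only through $Y_k$. The later updates in the interval involve $\theta$ only through $\theta_{F(t_k)}$. Hence $\mathcal M_k$ determines the state on $[t_k,s+1]$. It follows that the law of $(r_k,X(s+1))$ given $\mathcal P_k$ depends only on $\mathcal K_k$, so $\rho_k$ is $\mathcal M_k$-measurable.

For $l\in\mathcal L$ with $l>k$, we have $j_l\in F(t_k)$ and $F(t_l)\subset F(t_k)$. Thus $\mathcal M_l\subset\mathcal M_k$, and both $\psi_l$ and $\rho_lz_l$ are $\mathcal M_k$-measurable. Finally, the independence of $\Omega_k$ and $\mathcal P_k$ shows that $\psi_k$ has the same law given $\mathcal M_k$ as given $\mathcal K_k$. In particular $E[z_k|\mathcal M_k]=0$, which proves the claim.

Using this orthogonality, $|\rho_{ki}|\le1$ and (\ref{var}), we obtain
\[
E\|Z_3\|^2=\frac1{q^2}\sum_{k\in\mathcal L}c_k^2\,E\sum_i\rho_{ki}^2\,{\rm var}(\psi_{ki}|\mathcal K_k)
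\le\frac{K^2}{q^2}\sum_{k\in\mathcal L}\big(2vE\|\rho_k\|^2+4vI_k\big).
\]
Bernoulli variables are $\frac14$-subgaussian. Also, $\mathcal P_k\vee\sigma(r_k)\subset\mathcal P_l$ for $k<l$. By (\ref{mean}) and the chain rule,
\[
\sum_{k\in\mathcal L}E\|\rho_k\|^2\le\frac12\sum_{k\in\mathcal L}I\big(X(s+1);r_k\,\big|\,\mathcal P_k\big)\le\frac H2 .
\]
Together with (\ref{info}), this gives
\begin{equation}\label{z3}
E\|Z_3\|^2\le5q^{-2}K^2vH .
\end{equation}

By (\ref{z1}), (\ref{z2}) and (\ref{z3}),
\[
E\|V^s\|^2\le E\|Z_1+Z_2+Z_3\|^2\le3K^2q^{-2}\big(9vH+\kappa|\mathcal E|\big).
\]
The lemma follows from (\ref{slots}), since $108e^2\ln2<600$.

\section{Proof of Theorem~\ref{th1}}

We use the van Trees argument \cite{gl}. The squared cosine density on an interval of length $a$ vanishes at the endpoints, is log-concave, and has Fisher information $4\pi^2/a^2$. Give the $\alpha_i$ this density on $[0.9,1.1]$ and the $\theta_{ji}$ this density on $[0,0.9B]$, all independently. Take $\beta=0$ and define the delays by (\ref{theta}). Then (A1) holds, and it suffices to bound the average of $E\{D\}$ under this prior.

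Let $f_\xi$ be the noise density, $\chi=-f_\xi'/f_\xi$ and $I_\xi=E\chi(\xi)^2$. Condition on $\theta$ and on the ticks, jitters, dropouts and seeds. The score of the available readings with respect to $\alpha_i$ is
\begin{equation}\label{score}
\Sigma_i=U_i(\chi)+\sum_{k:\,j_k=i}t_k\chi(\xi_{ki})+\sum_{k:\,i\in\mathcal N_{j_k}^+}r_{ki}\eta_{ki}\chi(\xi_{ki}),
\end{equation}
where the sums are over $t_k\le T$. Put $G_i=\ln\hat g_i-n^{-1}\sum_j\ln\hat g_j$, which is bounded. For fixed readings, $\partial G_i/\partial\alpha_i=(1-1/n)/\alpha_i$. Let $\ell_i$ be the logarithmic derivative of the prior density of $\alpha_i$. Integration by parts in $\alpha_i$ and Jensen's inequality give
\[
-\sum_iE\{G_i(\Sigma_i+\ell_i)\}=(n-1)E\{1/\alpha_1\}\ge n-1 .
\]
The vector $G$ is determined by $\alpha$ and $\mathcal H$. With $J=E\|E[\Sigma|\alpha,\mathcal H]\|^2$, the Cauchy--Schwarz inequality yields
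\[
(n-1)^2\le2E\|G\|^2\,(J+100\pi^2n).
\]
Since $\hat g_i\ge0.45$, we have $\|G\|^2=\frac1{2n}\sum_{i,j}(\ln\hat g_i-\ln\hat g_j)^2\le5nD$. The last two terms of (\ref{score}) are sums of orthogonal variables. Their second moments, summed over $i$, are at most $nT^3I_\xi$ and $ndT\sigma^2I_\xi$. Therefore
\begin{equation}\label{vt}
E\{D\}\ge c\Big[1+T^3I_\xi+dT\sigma^2I_\xi+\frac1nE\big\|E[U(\chi)|\alpha,\mathcal H]\big\|^2\Big]^{-1}.
\end{equation}
By orthogonality, the last term in the bracket is always at most $4T^3dI_\xi$.

Let $\chi_\theta$ be minus the logarithmic derivative of the density of $\theta_0$. For smooth $g$ with compact support,
\[
E\{g(\theta_0+\xi)\chi(\xi)\}=Eg'(\theta_0+\xi)=E\{g(\theta_0+\xi)\chi_\theta(\theta_0)\}.
\]
Thus $\chi(\xi)$ and $\chi_\theta(\theta_0)$ have the same conditional mean given $\theta_0+\xi$, and
\begin{equation}\label{kappa}
E\big\{(E[\chi(\xi)|\theta_0+\xi])^2\big\}\le\min\big(I_\xi,\,49/B^2\big).
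\end{equation}
So far we have used only that $f_\xi$ is absolutely continuous and $I_\xi<\infty$.

Under (A3), $\chi(\xi)=\xi/\sigma^2$ and $I_\xi=\sigma^{-2}$. The conditional density of $\xi$ given $\theta_0+\xi$ is proportional to a Gaussian density of variance $\sigma^2$ times a log-concave function, and so is every exponential tilt of it. By the Brascamp--Lieb inequality \cite{bl}, any such law has variance at most $\sigma^2$. The conditional cumulant generating function thus has second derivative at most $\sigma^2$.

Lemma~\ref{lm2} now applies for each $\alpha$, with $\psi=\chi$, $v=\sigma^{-2}$ and, by (\ref{kappa}), $\kappa\le50/(\sigma^2+B^2)$. Taking the smaller of its bound and $4T^3d/\sigma^2$, the last term in (\ref{vt}) is at most
\[
Cq^{-2}T^3\left[\frac{\min(S,d)}{\sigma^2}+\frac d{\sigma^2+B^2}\right].
\]
The other terms sum to at most $2T^3/\sigma^2+2T^3d/(\sigma^2+B^2)$, because $\sigma,B\le1\le T$. This proves (\ref{lower}). Using only the bound $4T^3d/\sigma^2$ in (\ref{vt}) gives the claim of Remark~\ref{crb}.

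\section{Proof of Lemma~\ref{lm3}}

Runs start at stopping times, and $\Delta$ is invariant under time shifts because the signs sum to zero. We may therefore start at time $0$. The deliveries from the $m$ senders form independent Poisson processes of rate $p$. Put $\tau=4/p$, so that $3L\tau\le0.3\,T$.

\emph{Plain run.} The number of deliveries by time $3L\tau$ is Poisson with mean $12mL$. It is below $2mL$ with probability at most $e^{-cL}$. The quantity $\Delta$ is a sum of $mL$ time differences, each spanning $mL$ gaps between deliveries. Such a difference is below $L/2$ only if a Poisson variable of mean at most $mL/2$ reaches $mL$, which has probability at most $e^{-cL}$. A union bound finishes this case.

\emph{Balanced run.} Let the loop continue forever, and let $\nu_j(t)=R-x_j$ be the number of messages accepted from $j$ by time $t$. Let $u_j(s)$ be the number of deliveries from $j$ in $(s\tau,(s+1)\tau]$. These are independent Poisson variables of mean $4$. Define comparison queues by
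\[
Z_j(0)=0,\qquad Z_j(s+1)=\big(Z_j(s)+1-u_j(s)\big)^+ .
\]
Since $Ee^{1-u_j(s)}<\frac13$, we have $Ee^{Z_j(s+1)}\le1+\frac13Ee^{Z_j(s)}$, and hence $Ee^{Z_j(s)}\le\frac32$. As $m\le W$,
\[
\Pr\Big\{\sum_jZ_j(s)>W\Big\}\le(3/2)^me^{-W}\le e^{-W/2},\qquad\Pr\{Z_j(3L)>L\}\le\tfrac32e^{-L}.
\]
Suppose that none of these events occurs for $s<3L$ and $j\in\mathcal B$.

We show by induction that $\nu_j(s\tau)\ge s-Z_j(s)$ for all $j$ and all $s\le3L$. This is clear for $s=0$. If it holds for some $s<3L$, then at time $s\tau$
\[
mR-\sum_j\nu_j=\sum_jx_j>W\ge\sum_jZ_j(s)\ge ms-\sum_j\nu_j ,
\]
so $R\ge s+1$. From then on, every delivery from $j$ is accepted as long as $\nu_j\le s$. Hence
\[
\nu_j((s+1)\tau)\ge\min\big(s+1,\ \nu_j(s\tau)+u_j(s)\big)\ge s+1-Z_j(s+1),
\]
which completes the induction. In particular $\nu_j(3L\tau)\ge2L$ for all $j$, so the run has stopped by time $3L\tau$.

The contribution $\Delta_j$ of sender $j$ to $\Delta$ is a sum of $L$ time differences, each spanning at least $L$ gaps between deliveries from $j$. The probability that some delivery from $j$ in $[0,T]$ is followed by $L$ more within time $L/2$ is at most $Te^{-cL}$. Outside these events $\Delta_j\ge L^2/2$ for all $j$, and the lemma follows.

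\section{Proof of Theorem~\ref{th2}}

In this proof the constants may depend on $p$. A node stores at most $3W+\log_2S+C\Lambda$ bits, which is at most $S$ when $C_p$ is large.

Since $D$ is bounded and $2^{-4\Lambda}\le\sigma^2/(nT^3)$, events of probability $O(2^{-4\Lambda})$ may be discarded; we call them negligible. For large $C_p$, a union of $O(n)$ failure events of Lemma~\ref{lm3} is negligible. Clipping is negligible by Chebyshev's inequality, because the expected number of readings is at most $n^2T$. Rounding changes each of the sums (\ref{sums}) by at most $CnT2^{-8\Lambda}\le C\sigma$, and each correction parameter by at most $C2^{-8\Lambda}$. These errors are absorbed in all the bounds below, and we omit them from the notation.

\emph{A ratio bound.} Suppose that $\Delta>0$, $Q=\alpha_i\Delta+\zeta$ and $P=g\Delta+\zeta'$. Let $a$ be the projection of the result of the run onto a subinterval of $[\frac12,2]$ that contains $g/\alpha_i$. Then
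\begin{equation}\label{ratio}
|\alpha_ia-g|\le4(|\zeta|+|\zeta'|)/\Delta .
\end{equation}
If $|\zeta|\le\alpha_i\Delta/2$, this follows from $\alpha_iP/Q-g=(\alpha_i\zeta'-g\zeta)/Q$. Otherwise, $|\alpha_ia-g|\le\frac32\alpha_i\le3|\zeta|/\Delta$.

\emph{Phase 1.} Let $\mathsf A_0$ be the event that the conclusion of Lemma~\ref{lm3} holds for all runs of Phase 1. This event and the signs depend only on the ticks and dropouts. With a single sender, offsets and constant delays cancel. So (\ref{ratio}) applies with $g=\alpha_1$, and $\zeta$ and $\zeta'$ are sums of $2L$ conditionally independent centered terms of variance at most $C\sigma^2$. With $g_j^0=a_j^0\alpha_j$, we get
\begin{equation}\label{ph1}
E\{1_{\mathsf A_0}(g_j^0-\alpha_1)^2\}\le C\sigma^2/T^3 .
\end{equation}
This proves the theorem for $N\le2$. From now on $N\ge3$, and hence $M\ge3$.

After Phase 1, a beacon $j\ge2$ transmits
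\begin{equation}\label{stamp}
\tilde y_k=\alpha_1(t_k-\delta_0)+\beta_1+o_j(t_k)+a_j^0\xi_{kj},
\end{equation}
where
\[
o_j(t)=(g_j^0-\alpha_1)(t-t_{k^*}-\delta_0)-g_j^0(\bar\delta^{1,j}-\delta_0+\eta_{k^*j})+\xi_{k^*1}-a_j^0\xi_{k^*j}.
\]
The noise-free part of (\ref{stamp}) is affine in $t_k$ with slope $g_j^0$. By (\ref{ph1}),
\begin{equation}\label{off}
E\Big\{1_{\mathsf A_0}\sup_{0\le t\le T}o_j(t)^2\Big\}\le C(\sigma^2+B^2).
\end{equation}

\emph{Phase 2.} Fix $i$, and put $m=|\mathcal B_i|\ge M/3$. Let $\mathsf A_1$ be the event that $\mathsf A_0$ holds and node $i$ starts Phase 2 in $(0.3\,T,0.7\,T]$. It is determined by the history up to this start. Given this history, on $\mathsf A_1$, the $g_j^0$ and $o_j$ are fixed, and the later ticks and marks are fresh. Let $\mathsf A_2$ be the event that the conclusion of Lemma~\ref{lm3} holds for the run of node $i$. The complement of $\mathsf A=\mathsf A_1\cap\mathsf A_2$ is negligible. On $\mathsf A$ the run stops by time $T$, and $\Delta\ge cMT^2$.

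Let $\bar g_i$ be the average of $g_j^0$ over $\mathcal B_i$. Then $\bar g_i/\alpha_i\in[\frac12,2]$, and we apply (\ref{ratio}) with $g=\bar g_i$.

For \emph{AlgSum.a}, all the constants cancel sender by sender. Thus $\zeta$ is a sum of $2mL$ fresh noise terms. The variable $\zeta'$ is such a sum plus $\sum_j\gamma_j\Delta_j$, where $\gamma_j=g_j^0-\bar g_i$ and $\Delta_j$ is the contribution of sender $j$ to $\Delta$. Algorithm~\ref{alg1} and the event $\mathsf A_2$ are symmetric in the senders. Given the history, the variables $\tilde\Delta_j=1_{\mathsf A_2}\Delta_j$ are therefore exchangeable, and they lie in $[0,LT]$. Since $\sum_j\gamma_j=0$, for distinct $j',j''\in\mathcal B_i$ we have, conditionally on the history,
\[
E\Big(\sum_j\gamma_j\tilde\Delta_j\Big)^2=\big(E\tilde\Delta_{j'}^2-E\tilde\Delta_{j'}\tilde\Delta_{j''}\big)\sum_j\gamma_j^2\le L^2T^2\sum_j(g_j^0-\alpha_1)^2 .
\]
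(For $m=1$ the left side is zero.) By (\ref{ph1}), $E\{1_{\mathsf A}(\zeta^2+\zeta'^2)\}\le CMT\sigma^2$. Hence
\[
E\{1_{\mathsf A}(\hat g_i-\bar g_i)^2\}\le C\sigma^2/(MT^3).
\]

For \emph{AlgSum.b}, condition also on the times of the deliveries, which determine $\mathsf A_2$ and the signs. The senders are then independent and uniform on $\mathcal B_i$. Let $\bar o(t)$ and $\delta_i$ be the averages of $o_j(t)$ and $\bar\delta^{j,i}$ over $\mathcal B_i$. The signs sum to zero and $\alpha_1t+\bar o(t)$ has slope $\bar g_i$, so
\begin{align*}
\zeta&=\sum_k\varepsilon_k\big[\alpha_i(\bar\delta^{j_k,i}-\delta_i+\eta_{ki})+\xi_{ki}\big],\\
\zeta'&=\sum_k\varepsilon_k\big[o_{j_k}(t_k)-\bar o(t_k)+a^0_{j_k}\xi_{kj_k}\big].
\end{align*}
Each sum has $2mL$ conditionally independent centered terms. By (A1) and (\ref{off}), $E\{1_{\mathsf A}(\zeta^2+\zeta'^2)\}\le CMT(\sigma^2+B^2)$. Hence
\[
E\{1_{\mathsf A}(\hat g_i-\bar g_i)^2\}\le C(\sigma^2+B^2)/(MT^3).
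\]

Finally, let $\bar g$ be the average of $g_2^0,\ldots,g_M^0$. The difference $\bar g_i-\bar g$ equals $(\bar g-g_i^0)/(M-2)$ for $2\le i\le M$, and is zero otherwise. By (\ref{ph1}), its second moment on $\mathsf A_0$ is at most $C\sigma^2/(M^2T^3)$. The theorem follows from $D\le n^{-1}\sum_i(\hat g_i-\bar g)^2$ and the choice of $M$.

\section{Proof of Theorem~\ref{th3}}

Put $L=\lfloor T/4\rfloor$. Each beacon transmits its raw reading and the number of its current tick, capped at $2L+1$. Each node forms the sums (\ref{sums}) over all $N$ beacons. It uses the sign $-1$ for tick numbers $1,\ldots,L$, the sign $+1$ for $L+1,\ldots,2L$, and $0$ afterwards. A beacon includes its own ticks, entering its reading in both sums. The output is the projection of $P/Q$ onto $[\frac12,2]$. With clipping and rounding as before, this takes $O(\Lambda)$ bits.

By the Poisson tail bounds used for Lemma~\ref{lm3}, outside a negligible event every beacon ticks $2L$ times by time $T$ and has $\Delta_j\ge L^2/2$. No message is lost, so the $\Delta_j$ are the same at all nodes, and all constants cancel. Apply (\ref{ratio}) with the common value $g=\sum_j\alpha_j\Delta_j/\Delta\in[0.9,1.1]$. Given the ticks, $\zeta$ and $\zeta'$ have second moments at most $CNL\sigma^2$, while $\Delta\ge NL^2/2$. This gives $E\{D\}\le C\sigma^2/(NT^3)$.

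\section{Proof of Theorem~\ref{th4}}

Inequalities (\ref{vt}) and (\ref{kappa}) hold with $I_\xi=I_f(0)/\sigma^2$. Let $\psi$ be the function $\chi1_{\{|\chi|\le\lambda/\sigma\}}$ minus its mean. Its values lie in an interval of length $2\lambda/\sigma$. By Hoeffding's lemma, $\psi(\xi)$ is $\lambda^2/\sigma^2$-subgaussian under any law of $\xi$.

The remainder $\chi(\xi)-\psi(\xi)$ is centered and has variance at most $I_f(\lambda)/\sigma^2$. Therefore
\[
E\|U(\chi-\psi)\|^2\le4ndT^3I_f(\lambda)/\sigma^2,\qquad\kappa\le98/B^2+2I_f(\lambda)/\sigma^2 .
\]
By Lemma~\ref{lm2}, the last term in (\ref{vt}) is at most
\[
Cq^{-2}T^3\sigma^{-2}\big[\lambda^2S+d\,I_f(\lambda)+d\,\sigma^2/B^2\big].
\]
Since $\lambda^2S\ge1$ and $\sigma,B\le1$, the other terms obey the same bound with a constant depending on $I_f(0)$. This proves (\ref{lower2}).

If $\sup E\{D\}\le K\sigma^2/(dT^3)$, then the bracket in (\ref{lower2}) is at least $3\epsilon d$, where $\epsilon=c_fq^2/(3K)$. By dominated convergence there is $\lambda\ge1$ with $I_f(\lambda)\le\epsilon$. Put $\gamma=\min(\sqrt\epsilon,\epsilon/\lambda^2)$. If $\sigma\le\gamma B$, the last two terms of the bracket are each at most $\epsilon d$. Hence $\lambda^2S\ge\epsilon d$, and so $S\ge\gamma d$.

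\begin{thebibliography}{99}

\bibitem{ssj} M.~S. Stankovi\'c, S.~S. Stankovi\'c and K.~H. Johansson. Distributed time synchronization for networks with random delays and measurement noise. arXiv:1705.10408, 2017.

\bibitem{fkk} N.~M. Freris, H.~Kowshik and P.~R. Kumar. Fundamentals of large sensor networks: connectivity, capacity, clocks and computation. arXiv:0911.3357, 2009.

\bibitem{bh} P.~Barooah and J.~P. Hespanha. Error scaling laws for linear optimal estimation from relative measurements. arXiv:0904.2863, 2009.

\bibitem{sf} L.~Schenato and F.~Fiorentin. Average TimeSynch: a consensus-based protocol for clock synchronization in wireless sensor networks. \emph{Automatica}, 47, 2011.

\bibitem{tian} Y.-P. Tian. Time synchronization in WSNs with random bounded communication delays. \emph{IEEE Trans. Automatic Control}, 62, 2017.

\bibitem{ycs} K.~S. Y{\i}ld{\i}r{\i}m, R.~Carli and L.~Schenato. Proportional-integral clock synchronization in wireless sensor networks. arXiv:1410.8176, 2014.

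\bibitem{fgk} N.~M. Freris, S.~R. Graham and P.~R. Kumar. Fundamental limits on synchronizing clocks over networks. \emph{IEEE Trans. Automatic Control}, 56, 2011.

\bibitem{cbp} B.~Charron-Bost and L.~Penet de Monterno. Clock synchronization is almost impossible with bounded memory. arXiv:2411.10289, 2024.

\bibitem{bos} T.~Berg, O.~Ordentlich and O.~Shayevitz. Statistical inference with limited memory: a survey. arXiv:2312.15225, 2023.

\bibitem{bho} L.~P. Barnes, Y.~Han and A.~\"Ozg\"ur. Lower bounds for learning distributions under communication constraints via Fisher information. \emph{J. Machine Learning Research}, 21, 2020.

\bibitem{hlps} U.~Hadar, J.~Liu, Y.~Polyanskiy and O.~Shayevitz. Communication complexity of estimating correlations. arXiv:1901.09100, 2019.

\bibitem{wwd} Z.~Wu, Z.~Wang and M.~Deng. The cost of working memory in streaming mean estimation. arXiv:2610.39540, 2026.

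\bibitem{ent} Optimal sample complexity for streaming entropy estimation. Preprint, arXiv:2612.32352, 2026.

\bibitem{bkss} P.~Berenbrink, K.~Khodamoradi, T.~Sauerwald and A.~Stauffer. Balls-into-bins with nearly optimal load distribution. In \emph{Proc. ACM SPAA}, 2013.

\bibitem{emd} B.~M. Escher, R.~L. de Matos Filho and L.~Davidovich. General framework for estimating the ultimate precision limit in noisy quantum-enhanced metrology. \emph{Nature Physics}, 7, 2011.

\bibitem{lp} G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.

\bibitem{gl} R.~D. Gill and B.~Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1, 1995.

\bibitem{bl} H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Functional Analysis}, 22, 1976.

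\end{thebibliography}

\end{document}
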